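# A Poincaré–Bendixson Trichotomy for Planar Hybrid Systems with Isolated Singular Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical Poincaré–Bendixson theorem identifies the limit set of a bounded planar trajectory from hypotheses on that set alone. We prove a theorem of this kind for $C^1$ planar hybrid systems. Consider the limit set of a bounded, non-Zeno trajectory. Assume that its equilibria and tangencies are isolated, and that the vector field vanishes neither at its points on the impact surface nor at their images under the impact map. Then it is an equilibrium or a hybrid graphic (for instance a periodic orbit), a quasi-minimal set, or a Hausdorff limit of horseshoes. The impact map need not be injective and the impact surface need not be connected. If the system is $C^2$ and the limit set contains no equilibrium or tangency, it is a periodic orbit, an irrational torus, or a limit of horseshoes. We also replace the two conditions on the impact map in the theorem of Clark, Bloch and Colombo by one necessary and sufficient condition.

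## 1. Introduction

The work of Poincaré and Bendixson [1] lists the possible limit sets of a bounded trajectory of a planar vector field. A limit set without equilibria is a periodic orbit. A limit set with finitely many equilibria consists of these and of orbits joining them [17]. Denjoy [8] and Schwartz [19] carried the theory to other surfaces, where the smoothness of the field becomes decisive.

A hybrid system follows a vector field $f$ until it reaches a curve $S$, and is then moved by an impact map $\Delta$. A jump can cross any Jordan curve, so the classical argument breaks down. Early hybrid versions of the theorem appear in [15], [20]. Our starting point is the theorem of Clark, Bloch and Colombo [6, Theorem 4.4]. It concerns a compact forward invariant set $F$ without equilibria such that $F\cap S$ is an interval. If $\Delta$ is injective and $f$ is transverse to $F\cap S$ and to $\Delta(F\cap S)$, then every limit set in $F$ is a periodic orbit with at most two impacts. Clark and Bloch [5] extended this work to systems on directed graphs.

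For impulsive semidynamical systems there is a version by Bonotto and Federson [4]. In that setting Ding [9] showed that a limit set without rest points, if it has no interior, contains a periodic orbit or a Cantor-type minimal set, and that otherwise it is chaotic in his sense. Polycycles and chaos in planar hybrid systems are studied in [18] and [13]. Bochi and Morris [3] treat switched systems, whose trajectories do not jump. We know of no earlier description of the whole limit set that allows equilibria, tangencies and a non-injective impact map together.

The difficulty lies in the Poincaré map on $S$, which in this generality may be discontinuous, non-injective, and have infinitely many branches. We replace it by a map with finitely many monotone branches, built from one-sided passages along the limit set. Such maps are described by the decomposition theory of Hofbauer [11], Hofbauer and Raith [12] and, in the continuous case, Blokh [2]. Proposition 4.3 is a variant of their results, and we prove it directly. The passage near an equilibrium adapts Bendixson's continuation of separatrices.

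We obtain three results.

- Theorem 4.5 shows that a limit set $\Omega$ of a bounded trajectory is an equilibrium or hybrid graphic, a quasi-minimal set, or a limit of horseshoes. It assumes that the equilibria and tangencies in $\Omega$ are isolated and that $f\neq0$ on $\Omega\cap S$ and on $\Delta(\Omega\cap S)$. None of the three alternatives can be omitted.
- Theorem 5.1 treats $C^2$ systems when $\Omega$ has no equilibria or tangencies. The list becomes: periodic orbit, irrational torus, limit of horseshoes. This fails in class $C^{1+\alpha}$ for every $\alpha<1$.
- Theorem 6.1 contains the theorem of [6]. If both of its conditions on $\Delta$ are dropped, its conclusion holds exactly when no periodic orbit in $F$ has four impacts.

Section 2 fixes the model and defines the three kinds of limit set. Section 3 studies a limit set near the impact surface and near equilibria. Section 4 constructs the Poincaré map and proves the main theorem. Sections 5 and 6 contain the other two results, and Appendix A records the classical facts that we use.

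## 2. Hybrid Dynamical Systems

We use the model of [6]. The following conditions are implied by the standing hypotheses made there.

**Definition 2.1.** A *planar hybrid dynamical system* is a tuple $(\mathcal X,S,f,\Delta)$ such that:

- (A.1) $\mathcal X\subset\mathbb R^2$ is open, and $f$ is a $C^1$ vector field on $\mathcal X$, with local flow $\varphi_t$ and zero set $\operatorname{fix}(f)$.
- (A.2) $S=H^{-1}(0)$, where $H:\mathcal X\to\mathbb R$ is $C^1$ and $\nabla H\ne0$ on $S$.
- (A.3) $\Delta:S\to\mathcal X$ is $C^1$ and $\Delta(S)\cap S\subset\operatorname{fix}(f)$.

The *trajectory* $\varphi^H_t(x)$ follows $\varphi_t$ until it meets $S$ at an *impact point* $s$, and then restarts from the *reset point* $\Delta(s)$. We call it *bounded* if it is defined for all $t\ge0$, is never reset onto $S$, has finitely many impacts in bounded time, and stays in a compact subset of $\mathcal X$. Its limit set $\omega_H(x)$ consists of the limits of $\varphi^H_{t_n}(x)$ with $t_n\to\infty$, and is nonempty and compact. A *periodic orbit* is the closure of a nonconstant periodic trajectory.

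**Definition 2.2.** A point $s\in S$ is a *grazing point* if $\nabla H(s)\cdot f(s)=0$. It is a *fold point* if $f(\Delta(s))$ and the derivative of $\Delta$ along $S$ at $s$ are linearly dependent. These two kinds of point are the *tangencies*. Equilibria and tangencies are the *singular points*, and they form a closed set.

Limits of trajectories can pass a grazing point without jumping, and can pass through an equilibrium. The next definition allows for both.

**Definition 2.3.** A *chain* is a finite sequence of nonconstant arcs of $\varphi$-orbits, possibly of infinite duration. Each arc may meet $S$ only at grazing points and at its last point. Each is linked to the next in one of three ways:

1. it ends off $S$, and the next arc starts at the same point;
2. it ends at $s\in S$, and the next arc starts at $\Delta(s)$;
3. it tends to an equilibrium as $t\to\infty$, and the next arc tends to that equilibrium as $t\to-\infty$.

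A *support* of the chain is the union of its arcs and linking equilibria, possibly together with some $\varphi$-orbits in $\mathcal X\setminus S$ homoclinic to these equilibria. A *hybrid graphic* is a support of a chain whose last arc is linked to its first.

Every periodic orbit is a hybrid graphic. A hybrid graphic without equilibria or grazing points is a periodic orbit.

**Definition 2.4.** A point $y\notin S$ is *ordinary* if its trajectory has no impact at a grazing point and does not converge to an equilibrium. A limit set $\Omega$ is *quasi-minimal* if it contains ordinary points, and every ordinary $y\in\Omega$ is non-periodic and satisfies $\omega_H(y)=\Omega$.

A *transversal* is a compact $C^1$ arc in $\mathcal X\setminus S$ that is transverse to $f$. A bounded trajectory crosses it finitely often in bounded time.

A *strip* from an interval $I$ of a transversal to a transversal $\sigma$ is a family of pieces
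$$\{\varphi^H_t(z):0\le t\le\tau(z)\},\qquad z\in I,$$
that end on $\sigma$ and have no impact at a singular point, with $\tau>0$ continuous. Locally, the end point is obtained from $z$ by composing flow-box maps with $\Delta$ at nonsingular points. It is therefore a continuous, strictly monotone function of $z$. The closure $L(z)$ of the piece depends continuously on $z$ in the Hausdorff metric.

**Definition 2.5.** A *horseshoe* consists of a transversal $T$, disjoint compact subarcs $T_0,T_1\subset T$, and strips carrying each $T_i$ onto $T$. Its *trajectories* are those of the points whose iterates all stay in $T_0\cup T_1$. A set $\Omega$ is a *limit of horseshoes* if, for every $\varepsilon>0$, there is a horseshoe all of whose trajectories have closure within Hausdorff distance $\varepsilon$ of $\Omega$.

A horseshoe realizes every itinerary in $\{0,1\}^{\mathbb N}$, and realizes the periodic ones by periodic orbits. Thus a limit of horseshoes is a Hausdorff limit of periodic orbits whose periods tend to infinity.

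## 3. Properties of Hybrid Limit Sets

Fix a bounded trajectory $\varphi^H_t(x)$, and write $\Omega=\omega_H(x)$ and $E=\Delta(\Omega\cap S)$. In Sections 3 and 4 we assume:

- (G.1) No point of $\Omega$ is an accumulation point of singular points.
- (G.2) $f$ does not vanish on $\Omega\cap S$ or on $E$.

**Lemma 3.1.**

1. *$\Omega$ contains finitely many singular points. The set $E$ is compact and disjoint from $S$, and the reset points of $x$ accumulate only on $E$.*
2. *If $s\in\Omega\cap S$, then $\varphi_t(s)\notin S$ for all small $t\neq0$.*
3. *The trajectory of any $y\in\Omega\setminus S$ stays in $\Omega$ until its first impact at a grazing point, and forever if there is none.*

*Proof.* Part 1 follows from compactness, (G.1), (G.2) and (A.3), since the impact points of $x$ accumulate only on $\Omega\cap S$.

Part 2 is clear unless $s$ is a grazing point. In that case take flow-box coordinates $(t,u)$ centered at $s$, with $f=\partial_t$. By (G.1), $S$ is locally a graph
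$$u=\psi(t),\qquad \psi(0)=0,\qquad \psi'(t)\ne0\ \text{ for } t\ne0. \tag{1}$$
Hence $\psi(t)\ne0$ for small $t\ne0$.

Part 3 holds because a piece of trajectory whose impacts are transverse is followed by all trajectories starting nearby, including late pieces of the trajectory of $x$. ∎

For the rest of this section, suppose that $\Omega$ is not a single equilibrium and that the trajectory is not eventually periodic. Then $t\mapsto\varphi_t^H(x)$ is injective.

About each equilibrium $e\in\Omega$ choose concentric closed discs $D'_e\subset\operatorname{int}D_e$ in $\mathcal X$. We take the $D_e$ pairwise disjoint and so small that each misses $S\cup E$, contains no other equilibrium, and does not contain $\Omega$. After discarding an initial piece, the trajectory starts outside these discs and is never reset into one. Each maximal stay in $D_e$, called a *visit*, is then a compact $\varphi$-arc with both ends on $\partial D_e$. We now fix $e$ and drop the subscript.

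**Lemma 3.2.** *A visit meets any transverse segment in $\operatorname{int}D$ at most once. The same holds for a forward or backward half-orbit of $\varphi$ that starts in $\Omega$ and stays in $D'$. Such a half-orbit converges to $e$.*

*Proof.* Two consecutive crossings by a visit would give a Jordan curve in $D$ as in Lemma A.2. Either the past or the future of the visit would be confined to its inside, which lies in $\operatorname{int}D$. This is impossible.

Any finite piece of the half-orbit is closely followed by a visit. This is true in backward time as well, since there are no resets into $D$. If the half-orbit met a segment twice, a visit would meet a slightly longer segment twice. Finally, a limit point other than $e$ would give a segment that is met infinitely often. ∎

**Lemma 3.3.** *Let $y\in\Omega\setminus\{e\}$ have its forward $\varphi$-orbit in $\operatorname{int}D'$. Let $\sigma\subset\operatorname{int}D'$ be a transverse segment centered at $y$, parametrized by $c(u)$ with $c(0)=y$. Suppose that the trajectory of $x$ passes through points $c(u_k)$ with $u_k\downarrow0$.*

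*Then there are $w\in\partial D'$, $\delta>0$, and a strip without impacts from $c((0,\delta))$ to a transverse segment through $w$. As $u\to0$, its end points tend to $w$ and its arcs converge in the Hausdorff metric. The limit consists of $e$, the forward orbit of $y$, the backward orbit of $w$, and possibly some orbits in $D'$ homoclinic to $e$.*

*Proof.* **Step 1: the exit point.** From $c(u_k)$ the trajectory first reaches $\partial D'$ after a time that tends to infinity with $k$. Along a subsequence, these exit points tend to some $w\in\Omega\cap\partial D'$. The backward orbit of $w$ stays in $D'$, so it converges to $e$.

Take a transverse segment $\sigma'\subset\operatorname{int}D$ centered at $w$ and disjoint from $\sigma$. Changing the exit times slightly, we obtain arcs $\gamma_k\subset \operatorname{int}D$ of the trajectory from $c(u_k)$ to $\sigma'$, with end points tending to $w$. By Lemma 3.2 they lie in different visits, so they are disjoint. Each meets $\sigma\cup\sigma'$ only at its ends.

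**Step 2: the strip.** The arcs $\gamma_k,\gamma_{k+1}$ and the parts of $\sigma,\sigma'$ between their ends form a Jordan curve. Let $R_k\subset\operatorname{int}D$ be its inside. The visit containing $\gamma_k$ meets this curve only along $\gamma_k$ and has both ends on $\partial D$. So its parts before and after $\gamma_k$ lie outside $R_k$. The same holds for $\gamma_{k+1}$.

Consequently, in a flow box at each of the four corners, $R_k$ is the quadrant between the two sides. It follows that $f$ points into $R_k$ along the $\sigma$-side and out of it along the $\sigma'$-side. It also follows that the rest of $\sigma\cup\sigma'$ lies outside $\overline{R_k}$.

The forward orbit of $y$ starts outside $\overline{R_k}$ and never meets $\sigma$ again, so it cannot enter. It converges to $e$, and hence $\overline{R_k}$ contains no equilibrium. By Theorem A.1, every orbit entering through the $\sigma$-side must leave, and it does so through the $\sigma'$-side.

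For each $u\in(0,u_1]$ we now have a $\varphi$-arc $\gamma(u)$ from $c(u)$ to $\sigma'$ that meets $\sigma\cup\sigma'$ only at its ends. These arcs are simple and pairwise disjoint. They form a strip by transversality, and their end points tend to $w$ by monotonicity.

**Step 3: the limit.** Let $q$ be a limit of points of arcs $\gamma(v_j)$ with $v_j\to0$. Suppose that $\operatorname{dist}(q,\gamma(u))$ does not tend to $0$ as $u\to0$. Then $q\ne y,w$. Choose a small open disc $B$ about $q$ whose closure avoids $y$ and $w$. There are arbitrarily small $a>b>a'>b'$ such that $\gamma(a),\gamma(a')$ miss $B$ while $\gamma(b),\gamma(b')$ meet it.

The arcs $\gamma(u)$ with $a'\le u\le a$ fill a closed topological disc whose boundary misses $B$. Since $B$ meets this disc, it lies inside it. But $\gamma(b')$ is disjoint from the disc, a contradiction. This proves Hausdorff convergence.

A point of the limit is a limit of points of the $\gamma_k$, so it belongs to $\Omega$. If their times from the start of $\gamma_k$ stay bounded along a subsequence, it lies on the forward orbit of $y$. If their times to the end do, it lies on the backward orbit of $w$. Otherwise its entire orbit lies in $D'$ and in the limit, and Lemma 3.2 applies in both directions. ∎

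## 4. Poincaré–Bendixson theorem for planar hybrid systems

### 4.1. Preliminary results for piecewise monotone maps

Let $M$ be a finite disjoint union of compact intervals. In this subsection, an *interval* without qualification is a set $(a,b)\subset M$. Let $U$ be the union of disjoint intervals $I_1,\dots,I_r$. Let $g:U\to M$ be continuous and strictly monotone on each $I_j$. Fix an orbit $x_{n+1}=g(x_n)$, $n\ge0$, of distinct points of $U$.

We use the standard device of splitting each point in two. A *germ* is a symbol $p^+$ or $p^-$, with *base* $p$. Its *neighborhoods* are the intervals $(p,p+\delta)$ or $(p-\delta,p)$, respectively. A germ *lies in* a set if one of its neighborhoods does. The sets of germs lying in intervals form a base of a compact, Hausdorff, first countable topology.

A sequence of points *tends to* a germ if it is eventually in each neighborhood of that germ. Every sequence of distinct points has a subsequence tending to a germ. The map $g$ acts continuously on the germs lying in $U$, and is finite-to-one there.

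Let $G$ be the set of germs to which some subsequence of $(x_n)$ tends. It is nonempty and compact, and its germs lie in $U$. Passing to subsequences shows that $g(G)=G$. As usual, $G$ is *minimal* if it has no proper nonempty closed invariant subset. A minimal set is either one cycle, or is infinite and has no isolated germ.

An interval $J$ *covers* $J'$ if some iterate $g^k$, $k\ge0$, is defined on a subinterval of $J$ and maps it onto $J'$. This map is a homeomorphism, and covering is transitive.

**Lemma 4.1.** *If $J$ contains infinitely many $x_n$, then $J$ covers a neighborhood of every germ of $G$, with finitely many exceptions.*

*Proof.* Let $W$ be the open set $\bigcup_{k\ge0}g^k(J)$, each iterate being applied where it is defined. For large $n$, let $C_n$ be the component of $W$ containing $x_n$, and define $j_n$ by $x_n\in I_{j_n}$. The set $g(C_n\cap I_{j_n})$ is connected, so the pair $(C_n,j_n)$ determines $C_{n+1}$.

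Mark the finitely many components that contain $J$ or an end point of some $I_j$. An unmarked $C_n$ lies in a single $I_j$, so it determines $C_{n+1}$ by itself. Hence, if $C_n$ is marked, the pair $(C_n,j_n)$ determines all the components up to the next marked one. Marked components occur infinitely often, and there are finitely many such pairs. Therefore only finitely many different $C_n$ occur.

Every germ of $G$ lies in one of them. So all but finitely many of these germs have their base in $W$, and $J$ covers an interval about every point of $W$. ∎

**Lemma 4.2.** *Suppose that $G$ is not minimal.*

1. *If $\eta\in G$ and $g^q\eta=\eta$, then $g^q$ moves every point of some neighborhood of $\eta$ away from the base of $\eta$.*
2. *An interval containing infinitely many $x_n$ covers a neighborhood of every germ of $G$.*

*Proof.* For part 1, say $\eta=p^+$. The map $h=g^q$ is defined and increasing on some $(p,p+\delta)$. If $h(z)\le z$ at a point $z$ there, then $(p,z]$ is $h$-invariant and contains some $x_n$. The sequence $(x_{n+kq})_k$ is then monotone, so $G$ is one cycle, contrary to hypothesis.

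For part 2, note that an interval covering a neighborhood of $\zeta\in G$ also covers one of $g\zeta$. By Lemma 4.1, it suffices to show that each $\eta\in G$ has infinitely many iterated preimages in $G$. If $\eta$ is not periodic, this holds because $g(G)=G$ and a backward orbit of $\eta$ has no repetitions.

Let $\eta=p^+$ be periodic, as above. Consider the times $n$ at which $x_n\in(p,p+\delta)$ is closer to $p$ than all earlier orbit points in that interval. By part 1, $x_{n-q}\notin(p,p+\delta)$ at these times. A subsequence of the $x_{n-q}$ therefore tends to a germ $\eta'\in G$ with $\eta'\ne\eta$ and $g^q\eta'=\eta$. This germ is not periodic, and the previous case applies to it. ∎

**Proposition 4.3.** *Suppose that $G$ is not minimal, and let $N_1,\dots,N_l$ be neighborhoods of germs of $G$. Then there are a compact interval $T$ and disjoint compact intervals $T_0,T_1\subset T$ such that each $T_i$ is mapped homeomorphically onto $T$ by an iterate of $g$, passing through every $N_j$ on the way.*

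*Proof.* We first find a germ $\eta\in G$, an interval $J$ containing infinitely many $x_n$, and a sequence of disjoint intervals that shrink to $\eta$ and each cover $J$.

**Case 1: $G$ contains a periodic germ $\eta$.** In the notation of the last proof, fix $z\in(p,p+\delta)$ and put $J=(z,h(z))$. Every orbit point in $(p,z)$ is carried into $[z,h(z))$ by an iterate of $h$. So $J$ contains infinitely many $x_n$. The intervals $h^{-k}(J)\subset(p,z)$, $k\ge1$, are as required.

**Case 2: $G$ contains no periodic germ.** Take a minimal set $Y\subsetneq G$. It has no isolated germ. Let $K$ be the compact set of bases of germs of $Y$, so that $g(K\cap U)\subset K$. A *gap* is a maximal interval disjoint from $K$.

A germ of $G\setminus Y$ lies in a gap $\Gamma^*$, which the orbit therefore visits infinitely often. By invariance of $K$, no $x_n$ belongs to $K$. Let $\Gamma_n$ be the gap containing $x_n$.

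Call a gap *outer* if it is $\Gamma^*$ or if its closure contains an end point of some $I_j$. There are finitely many outer gaps. If $\Gamma_n$ is not outer, its closure lies in one $I_j$ and its end points belong to $K$. Then $g(\Gamma_n)$ has its end points in $K$ and contains $x_{n+1}$, so it contains $\Gamma_{n+1}$. Consequently every $\Gamma_m$ covers the first outer gap $\Gamma_n$ with $n\ge m$.

Choose $\eta\in Y$ and $x_{m_k}\to\eta$. Since $\eta$ is not isolated in $Y$, the gaps $\Gamma_{m_k}$ shrink to $\eta$, and we may assume that they are distinct. Infinitely many of them lead to the same outer gap $J$, and $J$ contains infinitely many $x_n$.

**Conclusion.** By Lemma 4.2, $J$ covers a neighborhood $N_1'\subset N_1$ of a germ of $G$. This in turn covers such a neighborhood $N_2'\subset N_2$, and so on, and $N'_l$ covers a neighborhood of $\eta$. Hence $J$ contains infinitely many disjoint intervals that are mapped onto $J$ by way of all the $N_j$.

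Among five of these intervals, the second and fourth from the left have disjoint closures inside $J$. Let $T$ be the smallest compact interval containing these two, and let $T_0,T_1$ be the preimages of $T$ in them. ∎

### 4.2. Existence of a hybrid Poincaré map with finitely many branches

We return to the trajectory of Section 3. The segments below may intersect in the plane; $M$ is their abstract disjoint union.

**Theorem 4.4.** *Suppose that $\Omega$ is not a single equilibrium and that the trajectory of $x$ is not eventually periodic. Let $\varepsilon>0$. There are a finite union $M$ of straight transversals, disjoint open intervals $I_1,\dots,I_r\subset M$, and a strip from each $I_j$ to $M$, with durations bounded away from zero. Their end point map $g$ on $U=\bigcup I_j$ has the following properties.*

1. *From some time on, the trajectory of $x$ is the concatenation of the pieces starting at the points of a $g$-orbit $(x_n)$ of distinct points of $U$.*
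2. *Each $L(z)$ lies within $\varepsilon$ of $\Omega$, and $L$ extends continuously from each $I_j$ to its closure.*
3. *For each germ $\xi$ in $U$, the set $L(\xi)=\lim_{z\to\xi}L(z)$ is a support of a chain from the base of $\xi$ to the base of $g\xi$.*

*Proof.* For each grazing point $s\in\Omega$, fix $t_s>0$ such that $\varphi_t(s)\notin S$ for $0<t\le t_s$. Put
$$Z_0=E\cup\bigcup_e\partial D'_e\cup\{\varphi_{t_s}(s):s\in\Omega\text{ grazing}\},\qquad Z_1=\Omega\setminus\bigcup_e\operatorname{int}D_e'.$$
Both sets are compact and free of equilibria, and $Z_0$ misses $S$. By flow boxes, Lemma 3.1(2) and compactness, we can choose $M$ so that:

- (α) every point of $Z_0$ flows to the interior of $M$ in positive time without meeting $S$;
- (β) the $\varphi$-orbit of every point of $Z_1$ meets the interior of $M$ at a positive time.

Both properties persist for nearby points. The trajectory of $x$ thus crosses $M$ at arbitrarily late times, by (α) if it has infinitely many impacts and by (β) otherwise. Let $A\subset M$ be the set of crossing points, and let $\hat A$ be the compact set of germs at which $A$ accumulates.

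Take $\xi\in\hat A$, with base $y\in\Omega$. Parametrize its segment by $c(u)$ so that $c(0)=y$ and $u>0$ is the side of $\xi$. We construct a strip to $M$ for small $u>0$.

**Case 1: the $\varphi$-orbit of $y$ reaches the interior of $M$ at a positive time, before meeting $S$.** The nearby arcs form the strip.

**Case 2: Case 1 fails, and the orbit first meets $S$ at $s=\varphi_{t_1}(y)$.** Then $s\in\Omega$. Near $s$ use the coordinates $(t,u)\mapsto\varphi_{t_1+t}(c(u))$, with $c$ extended linearly.

Suppose that $s$ is grazing and that the function $\psi$ in (1) is negative on both sides of $0$. The arcs with small $u>0$ then pass $s$ without impact. They arrive near $\varphi_{t_s}(s)$ and continue to $M$ by (α).

In every other situation, the arcs with small $u>0$ have a first impact $s(u)\ne s$ that is continuous in $u$ and tends to $s$. If $s$ is not grazing, this follows from the implicit function theorem. If $s$ is grazing, the impact is at $t=\psi^{-1}(u)$. Here the inverse is taken on $t<0$ if $\psi$ is positive there, and on $t>0$ otherwise. By (G.1), $s(u)$ is nonsingular for small $u$. The reset points tend to $\Delta(s)\in E$, and they continue to $M$ by (α).

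**Case 3: Case 1 fails, and the orbit never meets $S$.** The forward orbit lies in $\Omega$, and by (β) it avoids $Z_1$. So it lies in one $\operatorname{int}D_e'$. Apply Lemma 3.3, and continue from near $w$ to $M$ by (α).

In each case the durations stay away from zero as $u\to0$, and $L(c(u))$ converges to a support of a chain. This limit lies in $\Omega$, since it is a limit of late pieces of the trajectory of $x$. Restrict the strip to a strictly smaller neighborhood of $\xi$ on which every $L(z)$ is within $\varepsilon$ of $\Omega$.

Finitely many of these neighborhoods contain all the germs of $\hat A$, and hence all but finitely many points of $A$. Delete their end points from their union, and let $I_1,\dots,I_r$ be the components of what remains. Each $I_j$ lies in one of the neighborhoods, whose strip we assign to it. This gives properties 2 and 3.

Only finitely many points of $A$ lie outside $U$, and each is visited once. Starting from a sufficiently late crossing gives property 1. ∎

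### 4.3. The trichotomy

**Theorem 4.5.** *Assume (A.1)–(A.3). Let the trajectory of $x$ be bounded, and let $\Omega=\omega_H(x)$ satisfy (G.1) and (G.2). Then at least one of the following holds:*

- *(a) $\Omega$ is an equilibrium or a hybrid graphic;*
- *(b) $\Omega$ is quasi-minimal;*
- *(c) $\Omega$ is a limit of horseshoes.*

*Proof.* If $\Omega$ is an equilibrium or the trajectory is eventually periodic, then (a) holds. Otherwise apply Theorem 4.4 for each $\varepsilon>0$, and form the set $G$ of Section 4.1. The points of $\Omega$ are the limits of points of $L(x_{n_k})$ with $n_k\to\infty$. Therefore
$$\Omega=\bigcup_{\xi\in G}L(\xi). \tag{2}$$

**Case 1: for some $\varepsilon$, $G$ is one cycle.** The chains of its germs join into a closed chain. By (2), $\Omega$ is a hybrid graphic.

**Case 2: for some $\varepsilon$, $G$ is minimal and infinite.** Then $G$ is compact without isolated germs, so it is uncountable. Only countably many germs have an iterate based at an end point of some $I_j$. The base of any other germ of $G$ has an infinite $g$-orbit. Its trajectory has only nonsingular impacts and returns to $M$ at arbitrarily late times. So it is an ordinary point of $\Omega$.

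Now let $y\in\Omega$ be any ordinary point, and choose $\xi\in G$ with $y\in L(\xi)$. Since $y$ is neither an equilibrium nor on one of the added homoclinic orbits, it lies on an arc of the chain. A chain can depart from a trajectory only at a grazing point or through an equilibrium. Hence the trajectory of $y$ follows the rest of this chain, and then the chains of $g\xi,g^2\xi,\dots$

In particular, the sets $L(g^n\xi)$ with $n\ge1$ are the closures of consecutive pieces of that trajectory. By minimality, every germ of $G$ is the limit of a subsequence of $(g^n\xi)$. Continuity of $L$ and (2) give $\omega_H(y)=\Omega$. The trajectory passes through infinitely many points of $M$, so it is not periodic. Thus (b) holds.

**Case 3: $G$ is not minimal for any $\varepsilon$.** Choose a finite $\varepsilon/2$-net $q_1,\dots,q_l$ of $\Omega$. By (2), there are neighborhoods $N_j\subset U$ of germs of $G$ such that $L(z)$ passes within $\varepsilon/2$ of $q_j$ for every $z\in N_j$.

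Concatenations of strips are strips, so Proposition 4.3 yields a horseshoe. Each of its trajectories stays within $\varepsilon$ of $\Omega$ and comes within $\varepsilon$ of every point of $\Omega$. Thus (c) holds. ∎

The alternatives are not claimed to be exclusive. The following examples show that each can be the only one that holds, even for analytic systems with injective $\Delta$ and with $S$ a line.

**Example 4.1.** Let $f(x_1,x_2)=(x_1,-x_2)$, $S=\{x_1=1\}$ and $\Delta(1,y)=(\tfrac12\tanh y,1)$. For $y>0$ the return map is $y\mapsto\frac12\tanh y$. The limit set of $(\frac12,1)$ is $(\{0\}\times[0,1])\cup([0,1]\times\{0\})$, a graphic through the saddle. Only (a) holds.

**Example 4.2.** Given a $C^1$ map $h:\mathbb R\to\mathbb R$, let $f=(1,0)$, $S=\{x_1=2\}$ and $\Delta(2,y)=(\arctan y,h(y))$. This modifies the logistic example in [6]. The return map is $h$, and the only singular points are folds at the critical points of $h$. We use two standard quadratic maps [16].

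For $h(y)=5y(1-y)$, take an orbit that is dense in the invariant Cantor set. Its hybrid limit set has no singular point and contains infinitely many periodic orbits. Only (c) holds.

For $h(y)=\mu y(1-y)$ at the Feigenbaum parameter, the limit set of the critical point is a minimal Cantor set. The entropy is zero, so there is no horseshoe. Only (b) holds.

## 5. Limit sets without singular points

The quasi-minimal set in Example 4.2 contains a fold point. We now determine what can happen for $C^2$ systems when $\Omega$ has no singular point.

Call $\Omega$ an *irrational torus* if $\Omega\cap S$ consists of $m\ge1$ closed curves that the return map $P$ permutes cyclically, with $P^m$ conjugate on each to an irrational rotation. Identifying $s$ with $\Delta(s)$ then turns $\Omega$ into a torus, as in [6, Example 4.1].

The distortion estimate in the next proof is that of Denjoy and Schwartz [8], [19]. Its second case is also closely related to Mañé's hyperbolicity theorem [14].

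**Theorem 5.1.** *Assume (A.1)–(A.3), with $f$, $H$ and $\Delta$ of class $C^2$. If the limit set $\Omega$ of a bounded trajectory contains no singular point, then it is a periodic orbit, an irrational torus, or a limit of horseshoes.*

*Proof.* Conditions (G.1) and (G.2) hold, so by Theorem 4.5 we may assume that $\Omega$ is quasi-minimal. By Lemma 3.1(3), every $y\in\Omega\setminus S$ is ordinary. Its trajectory has infinitely many impacts. Otherwise Theorem A.1 would make $\Omega$ a closed $\varphi$-orbit, disjoint from $S$ by transversality, and $y$ would be periodic.

Let $K=\Omega\cap S$. About any $s\in K$ take a flow box that misses $E$ and has $S$ as a cross-section. The trajectory of $y$ enters it only by flowing, so at late times it can approach $s$ only shortly before an impact near $s$. Thus $K$ is the set of limit points of the impacts of $y$, and $\Delta(K)\subset\Omega$.

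It follows that the return map $P$ is a $C^2$ local diffeomorphism near $K$ in $S$, that $P(K)=K$, and that every $P$-orbit in $K$ is dense in $K$. The set $K$ has no periodic or isolated points, and $\Omega$ is the union of the $\varphi$-arcs from $\Delta(s)$ to $P(s)$ with $s\in K$.

**Case 1: $K$ has interior in $S$.** The interior is forward invariant, because $P$ is open. By minimality and compactness, some iterate of $P$ maps all of $K$ into it. Since $P(K)=K$, the compact set $K$ is open in $S$. So it is a finite union of closed curves, permuted cyclically.

On each curve, the first return $P^m$ is a covering map without periodic points and with dense orbits. By Theorem A.3 it has degree one and is conjugate to an irrational rotation.

**Case 2: $K$ has no interior.** Cover $K$ by the interiors of finitely many disjoint, arbitrarily short compact arcs $B_j\subset S$. We may assume that each meets $K$ and that $P$ is a diffeomorphism on each. In arclength, $\log|P'|$ has a Lipschitz constant $C$ on these arcs. Choose $\rho>0$ such that the arc of radius $\rho$ about any point of $K$ lies in the interior of some $B_j$.

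For $z\in K$, consider the points whose iterates of order $0,\dots,n$ lie in the same arcs $B_j$ as those of $z$. Let $V_n(z)$ be the component of this set containing $z$, and put $V(z)=\bigcap_nV_n(z)$. We claim that $V(z)=\{z\}$.

The sets $V(P^nz)$ are pairwise disjoint. Indeed, two that meet are equal. An iterate of $P$ would then map this arc monotonically into itself, and $K$ would contain a periodic point. So their lengths are summable.

Suppose that $W=V(z)$ is nondegenerate. After replacing $z$ by an iterate, we have $|P^nW|<\rho/2$ for all $n$, and $\ell=\sum_n|P^nW|<\infty$. Let $W'$ be an arc adjacent to $W$ of length $e^{-2C\ell}|W|$.

Assume that $|P^iW'|\le|P^iW|$ for all $i<n$. Each $P^i(W\cup W')$ with $i<n$ is then shorter than $\rho$ and lies in the same $B_j$ as $P^iz$. The oscillation of $\log|(P^n)'|$ on $W\cup W'$ is therefore at most $2C\ell$, and
$$\frac{|P^nW'|}{|P^nW|}\le e^{2C\ell}\,\frac{|W'|}{|W|}=1 .$$
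By induction $W\cup W'\subset V(z)$, a contradiction. This proves the claim.

The functions $z\mapsto|V_n(z)|$ are locally constant on $K$ and decrease to zero, so they do so uniformly. Choose $n_0$ with $|V_{n_0}|<\rho$ on $K$. For $n>n_0$, the arc $V_n(z)$ lies in the interior of its $B_j$, so $P$ maps it onto $V_{n-1}(Pz)$. Hence
$$P^n\big(V_n(z)\big)=P^{n_0}\big(V_{n_0}(P^{n-n_0}z)\big).$$
By compactness, this set contains the arc of radius $\delta$ about $P^nz$, for some $\delta\in(0,\rho)$ independent of $z$ and $n$.

Let $T$ be a closed arc of radius $\delta/2$ about a point of $K$, and take distinct $z_0,z_1\in K$ in its interior. Choose large times $k_0,k_1$ such that $P^{k_i}z_i\in T$ and the orbit of $z_i$ has visited every $B_j$ by time $k_i$. The arcs $V_{k_i}(z_i)$ are then disjoint, lie in $T$, and have images containing $T$.

Taking the preimages of $T$ in them, and sliding $T$ slightly backward along the flow, gives a horseshoe. Each of its trajectories has all its impacts in $\bigcup B_j$, and has an impact in every $B_j$. Since the $B_j$ are arbitrarily short, $\Omega$ is a limit of horseshoes. ∎

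**Corollary 5.2.** *In Theorem 5.1, suppose also that $S$ has no compact component. Then every neighborhood of $\Omega$ contains a periodic orbit. If the periodic orbits in some neighborhood have bounded periods, then $\Omega$ is itself a periodic orbit.*

**Example 5.1.** For every $\alpha<1$ there is a $C^{1+\alpha}$ circle diffeomorphism with a minimal Cantor set and no periodic point [8], [10]. Cut the circle at a point outside this set, and extend the map from a neighborhood of the set to a $C^{1+\alpha}$ map $h$ of $\mathbb R$. Example 4.2 then gives a limit set without singular points, with $S$ a line and no periodic orbit nearby. So Theorem 5.1 and Corollary 5.2 fail in class $C^{1+\alpha}$.

## 6. Periodic orbits in invariant regions

We finish with the setting of [6]. Let $F\subset\mathcal X$ be compact and forward invariant. This means that $\Delta(F\cap S)\subset F$, and that $\varphi$-orbits starting in $F\setminus S$ stay in $F$ until they meet $S$. Conditions (G.1) and (G.2) are not assumed here, and the set of fold points is unrestricted.

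**Theorem 6.1.** *Assume (A.1)–(A.3) and:*

- *(F.1) $F\cap S$ is a finite union of disjoint compact arcs and contains no grazing point.*
- *(F.2) $f$ does not vanish on $\Delta(F\cap S)$, and each equilibrium in $F$ is Lyapunov stable for $f$ or for $-f$.*

*Then the following are equivalent.*

1. *For every $x\in F$, $\omega_H(x)$ is an equilibrium or a periodic orbit that meets each arc of $F\cap S$ at most twice.*
2. *No periodic orbit in $F$ meets an arc of $F\cap S$ in exactly four points.*

*Both statements hold if $F\cap S$ contains no fold point. They also hold if $\Delta$ is injective and maps each arc into a transversal.*

*Proof.* First consider a point $y\in F$ whose forward $\varphi$-orbit misses $S$. If its limit set contains an equilibrium that is stable for $-f$, then $y$ is that equilibrium. If it contains one that is stable for $f$, the orbit converges to it. Otherwise the limit set is a closed orbit by Theorem A.1. In every case the limit set misses $S$, by (F.1).

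Let $I$ be an arc of $F\cap S$. By transversality, the return map $P$ is defined and continuous on a relatively open subset of $I$. We claim that this subset is empty or is all of $I$.

If not, there is a point $s_*\in I$ where $P$ is undefined, which is an end point of an interval $I'$ on which $P$ is defined. Put $y=\Delta(s_*)$; it is not an equilibrium. If its orbit converged to a stable equilibrium or spiraled onto a closed orbit, all nearby orbits would miss $S$ as well (Lemma A.2). So $y$ lies on a closed orbit $\gamma$.

Take a short transversal $\sigma$ centered at $y$. For $s\in I'$ near $s_*$, project $\Delta(s)$ to $\sigma$ along a flow box. The projections tend to $y$ and never equal it, so they fill a one-sided neighborhood $N$ of $y$ in $\sigma$.

Every point of $N$ therefore flows to $F\cap S$. The first hitting map $Q:N\to F\cap S$ is continuous and locally injective. It takes its values in one arc, so it is injective. Let $h$ be the Poincaré map of $\gamma$ on $\sigma$. For $z\in N$ near $y$ we have $h(z)\in N$ and $Q(h(z))=Q(z)$. Hence $h(z)=z$, and the orbit of $z$ closes up near $\gamma$ without meeting $S$. This contradiction proves the claim.

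Now assume statement 2. Trajectories with finitely many impacts were treated in the first paragraph. By the claim, $P$ maps every arc from which some point returns into a single arc. So a trajectory with infinitely many impacts eventually runs through a cycle of $m$ distinct arcs, and $P^m$ is a continuous self-map of each.

Statement 2 says that $P^m$ has no point of least period four. Thus $P^{2m}$ has none of least period two, and all its orbits converge by Theorem A.4. The impacts therefore approach a $P$-cycle that meets each arc at most twice. By continuous dependence, $\omega_H(x)$ is the corresponding periodic orbit. This proves statement 1. The converse holds because a periodic orbit is its own limit set.

Under either of the last two hypotheses, $P$ is locally injective. Then $P^m$ is monotone on each arc of a cycle, and has no point of least period four. ∎

The case of one arc, no equilibria, and an injective $\Delta$ with transverse image is [6, Theorem 4.4].

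## Appendix A. Classical results for flows and one-dimensional maps

The first two statements concern a $C^1$ vector field on an open set $\mathcal X\subset\mathbb R^2$; see [17, Chapter 3].

**Theorem A.1.** *If a forward orbit stays in a compact subset of $\mathcal X$ and its limit set contains no equilibrium, then the limit set is a closed orbit. If the inside of a closed orbit lies in $\mathcal X$, it contains an equilibrium.*

**Lemma A.2.** *Suppose that an orbit crosses a transverse segment at distinct points at consecutive times $t_1<t_2$. The arc and the subsegment between these points form a Jordan curve, which separates the part $t<t_1$ of the orbit from the part $t>t_2$.*

*Moreover, let a closed orbit $\gamma$ be the limit set of a point $y\notin\gamma$. For every neighborhood of $\gamma$, all orbits starting sufficiently near $y$ stay in that neighborhood after a common time.*

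**Theorem A.3** (see [16]). *A continuous circle map of degree different from one has a fixed point. An orientation-preserving circle homeomorphism with all orbits dense is conjugate to an irrational rotation.*

**Theorem A.4** (Coppel [7]). *If a continuous self-map of a compact interval has no point of least period two, then every orbit converges to a fixed point.*

## References

1. I. Bendixson, Sur les courbes définies par des équations différentielles, *Acta Math.* 24 (1901), 1–88.
2. A. M. Blokh, The "spectral" decomposition for one-dimensional maps, *Dynamics Reported* 4 (1995), 1–59.
3. J. Bochi and I. D. Morris, A Poincaré–Bendixson theorem for Bebutov shifts and applications to switched systems, arXiv:2601.05863.
4. E. M. Bonotto and M. Federson, Limit sets and the Poincaré–Bendixson theorem in impulsive semidynamical systems, *J. Differential Equations* 244 (2008), 2334–2349.
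5. W. Clark and A. Bloch, A Poincaré–Bendixson theorem for hybrid dynamical systems on directed graphs, *Math. Control Signals Systems* 32 (2020).
6. W. Clark, A. Bloch and L. Colombo, A Poincaré–Bendixson theorem for hybrid systems, arXiv:1801.09014.
7. W. A. Coppel, The solution of equations by iteration, *Proc. Cambridge Philos. Soc.* 51 (1955), 41–43.
8. A. Denjoy, Sur les courbes définies par les équations différentielles à la surface du tore, *J. Math. Pures Appl.* 11 (1932), 333–375.
9. C. Ding, Limit sets in impulsive semidynamical systems, *Topol. Methods Nonlinear Anal.* 43 (2014), 97–115.
10. M. R. Herman, Sur la conjugaison différentiable des difféomorphismes du cercle à des rotations, *Publ. Math. IHÉS* 49 (1979), 5–233.
11. F. Hofbauer, Piecewise invertible dynamical systems, *Probab. Theory Related Fields* 72 (1986), 359–386.
12. F. Hofbauer and P. Raith, Topologically transitive subsets of piecewise monotonic maps, which contain no periodic points, *Monatsh. Math.* 107 (1989), 217–239.
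13. J. Llibre and P. Santana, Limit cycles and chaos in planar hybrid systems, arXiv:2407.05151.
14. R. Mañé, Hyperbolicity, sinks and measure in one dimensional dynamics, *Comm. Math. Phys.* 100 (1985), 495–524.
15. A. S. Matveev and A. V. Savkin, *Qualitative Theory of Hybrid Dynamical Systems*, Birkhäuser, 2000.
16. W. de Melo and S. van Strien, *One-Dimensional Dynamics*, Springer, 1993.
17. L. Perko, *Differential Equations and Dynamical Systems*, Springer, 1991.
18. P. Santana and L. P. Serantola, On the stability of hybrid polycycles, arXiv:2401.12081.
19. A. J. Schwartz, A generalization of a Poincaré–Bendixson theorem to closed two-dimensional manifolds, *Amer. J. Math.* 85 (1963), 453–458.
20. S. N. Simić, K. H. Johansson, J. Lygeros and S. Sastry, Hybrid limit cycles and hybrid Poincaré–Bendixson, *Proc. 15th IFAC World Congress*, 2002.
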